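\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}{\widehat}

\title{A Single Induction Proves the Polylogarithmic Regret Bound\\
for Quantum Episodic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Ganguly, Wu, Wang and
Aggarwal that the quantum algorithm QUCB-VI has expected regret
$O(H^2S^2A\log^2(SAH^2K^2))$ over $K$ episodes of a Markov decision process with
$S$ states, $A$ actions and horizon $H$. In the analysis, the agent receives a
fictitious \textit{subsidy} proportional to $1/j$ on its $j$-th visit to a
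state-action pair. One backward induction shows that the subsidized agent earns at
least the optimal value, so its regret is at most the total subsidy. The argument
needs no regret decomposition, no monotonicity of the estimated model and no success
event spanning all episodes, and it gives explicit constants. The original paper
prints one exploration bonus in its pseudocode and uses another in its proof. We
prove the theorem for the latter and show that it fails for the former.
\end{abstract}

\section{Introduction}\label{sec:intro}

\textit{Quantum mean estimation} reduces the error attainable with $n$ experiments
from order $1/\sqrt n$ to roughly $1/n$
\citep{brassard2002,hamoudi2021}. In \textit{Reinforcement Learning} (RL), an
optimistic agent pays for its estimation errors each time it acts, and the sum of
$1/n$ grows only logarithmically. \citet{ganguly2023} made this connection precise.
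They placed a quantum estimator inside the \textit{Upper Confidence Bound Value
Iteration} (UCB-VI) method of \citet{azar2017}, and bounded the regret of the
resulting algorithm, QUCB-VI, by a polylogarithmic function of the number of
episodes.

Their analysis has five stages: a model error lemma, an optimism lemma, a trajectory
summation lemma, a recursion that expands the value gap along the state distribution
of the current policy, and a split over a global success event. This leads to the
question: {\em How much of this structure does the theorem require?}

We show that one induction and a count of visits are enough. The contributions are:
\begin{enumerate}
\item We prove the regret bound of \citet{ganguly2023}, with the same dependence on
every parameter (Theorem~\ref{thm:main}). The whole proof is in
Sections~\ref{sec:subsidy} and~\ref{sec:proof}. Apart from the Bellman equations,
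its only input is the published guarantee of the subroutine that the algorithm calls.
\item We cover two points that the original argument passes over: pairs that have not
yet been visited, and the fact that the confidence parameter applies to each call of
the subroutine rather than to all calls together.
\item We show that the bonus must be read as it appears in the original proof, since
the smaller bonus in the original pseudocode can give linear regret
(Proposition~\ref{prop:bonus}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:problem}
and~\ref{sec:algorithm} fix the model and the algorithm, and
Section~\ref{sec:regret} states and proves the theorem. Section~\ref{sec:complements}
examines the bonus and the estimator, and is not used in the proof.
Section~\ref{sec:conclusion} closes with an open question.

\section{Background and Related Work}\label{sec:related}

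\textbf{Classical reinforcement learning:} The proof of \citet{ganguly2023} follows
the treatment of UCB-VI by \citet{agarwal2019}. The usual plan is to prove optimism
first, and then to write the remaining gap as a sum of on-policy Bellman errors. See
\citet{osband2019}, \citet{neu2020} and \citet{foster2023} for general forms of this
plan, and \citet{chen2026} for a recent account. Each of the two inequalities in our
induction is familiar from this literature. So is the idea of bounding the model
error on both sides at the computed value function \citep{jin2020}, and two-sided
value bounds also underlie the policy certificates of \citet{dann2019}. Our
simplification is to compare the computed value with the value of the played policy
under subsidized rewards. The step that proves optimism then completes the analysis
of the episode as well.

\medskip\noindent
\textbf{Quantum Mean Estimation:} Only indicator variables are needed here.

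\begin{definition}[Quantum indicator]
A quantum indicator $X$ with mean $p$ is given by a one-qubit unitary $U$ with
$U|0\rangle=\sqrt{1-p}\,|0\rangle+\sqrt p\,|1\rangle$. An estimator may apply $U$,
$U^\dagger$ and their controlled versions.
\end{definition}

QUCB-VI is defined in terms of the following subroutine. Logarithms may be read in
base $2$ or in base $e$ throughout the paper.

\begin{lemma}[{\citealp[Theorem 4.2]{hamoudi2021}}, for indicators]\label{lem:est}
Let $X$ be a quantum indicator with mean $p$, let $\delta\in(0,1)$ and let
$n\ge\log(1/\delta)$. With probability at least $1-\delta$, the output $\hat p$ of
$\mathtt{SubGaussEst}(X,n,\delta)$ satisfies
\[
|\hat p-p|\le\sqrt{p(1-p)}\;\frac{\log(1/\delta)}{n}.
\]
\end{lemma}

\noindent
\textbf{Quantum reinforcement learning:} \citet{wan2023} obtained logarithmic regret
for quantum bandits. Concurrently with \citet{ganguly2023}, \citet{zhong2023} proved
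a polylogarithmic bound with leading factor $H^3S^2A$, in a more restrictive
interaction model and with lazy updates. \citet{ambainis2025} avoid optimism
altogether, but give the agent periodic access to a generative model. These results
concern other algorithms. We know of no earlier proof of Theorem~\ref{thm:main}
besides the original one.

\section{Problem Formulation}\label{sec:problem}

The environment is a \textit{Markov Decision Process} (MDP) $\mathcal M$ with $S$
states, $A$ actions and steps $h=0,\dots,H-1$. It has a fixed initial state $s_0$,
known rewards $r_h(s,a)\in[0,1]$ and unknown transition probabilities $P_h(s'|s,a)$.
We write $(P_hf)(s,a)=\sum_{s'}P_h(s'|s,a)f(s')$, and inequalities between functions
are pointwise. The value $V^\pi(s_0)$ is the expected total reward of the policy
$\pi$ in one episode. The optimal values lie in $[0,H]$ and satisfy the Bellman
equations
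\[
V_H^*=0,\qquad Q_h^*=r_h+P_hV^*_{h+1},\qquad V_h^*(s)=\max_aQ_h^*(s,a),
\]
and we abbreviate $V^*=V_0^*$.

In episode $k=0,\dots,K-1$ the agent picks a policy $\pi^k$ and observes its
trajectory $(s_h^k,a_h^k)_{h<H}$. The \textit{regret} of that episode is
$V^*(s_0)-V^{\pi^k}(s_0)\in[0,H]$. Let $N_h^k(s,a)$ be the number of episodes before
$k$ that visited $(s,a)$ at step $h$.

We adopt the quantum access model of \citet{ganguly2023}. Each entry $P_h(s'|s,a)$ is
the mean of a quantum indicator $X_{h,s,a,s'}$. Before episode $k$, the agent may run
\texttt{SubGaussEst} on this indicator with $n=N_h^k(s,a)$, and each run obeys
Lemma~\ref{lem:est} conditionally on the past. This presupposes access to the
unitaries, since copies of the state $U|0\rangle$ alone give no speedup
\citep[Theorem 6.6]{hamoudi2021}.

\section{Algorithmic Framework}\label{sec:algorithm}

We assume $KH\ge2$; otherwise the regret is at most $1$, and is $0$ when $A=1$. The
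parameters are those of the original analysis:
\[
\delta=\frac1{KH},\qquad \ell=\log\frac1\delta,\qquad
L=\log\frac{SAHK}{\delta}=\log(SAH^2K^2).
\]
Note that $L\ge2\ell$ and $L\ge1$.

\begin{algorithm}[ht]
\caption{QUCB-VI \citep{ganguly2023}}\label{alg:qucb}
\begin{algorithmic}[1]
\For{$k=0,\dots,K-1$}
  \State $\wh V_H^k\gets0$
  \For{$h=H-1,\dots,0$ (each line for all $s,a,s'$)}
    \State $\wh P_h^k(s'|s,a)\gets
            \mathtt{SubGaussEst}(X_{h,s,a,s'},N_h^k(s,a),\delta)$
    \State $b_h^k(s,a)\gets HSL/N_h^k(s,a)$
    \State $\wh Q_h^k\gets\min\{H,\;r_h+\wh P_h^k\wh V_{h+1}^k+b_h^k\}$
    \State $\wh V_h^k(s)\gets\max_a\wh Q_h^k(s,a)$ and
           $\pi_h^k(s)\gets\arg\max_a\wh Q_h^k(s,a)$
  \EndFor
  \State Play $\pi^k$ for one episode and update the counts.
\EndFor
\end{algorithmic}
\end{algorithm}

Ties are broken arbitrarily. An unvisited pair has bonus $+\infty$, and hence
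$\wh Q_h^k(s,a)=H$. When $N_h^k(s,a)\le\ell$ the subroutine is not called, and the
row $\wh P_h^k(\cdot|s,a)$ is filled with arbitrary \textit{default} values in
$[0,1]$.

The pseudocode of \citet{ganguly2023} displays the bonus $L/N_h^k$. Their proofs of
optimism and of the main theorem both substitute $HSL/N_h^k$ for it, and this is the
bonus in Algorithm~\ref{alg:qucb}. Proposition~\ref{prop:bonus} confirms that the
displayed bonus cannot be the intended one.

\section{Regret Results for QUCB-VI}\label{sec:regret}

\subsection{Main Result: Regret Bound with Explicit Constants}

\begin{theorem}\label{thm:main}
For every MDP $\mathcal M$ as in Section~\ref{sec:problem}, QUCB-VI satisfies
\begin{align*}
\E\Big[\sum_{k=0}^{K-1}\big(V^*(s_0)-V^{\pi^k}(s_0)\big)\Big]
&\le4H^2S^2AL\,(1+\log K)+HS^2A\\
&=O\big(H^2S^2A\log^2(SAH^2K^2)\big).
\end{align*}
\end{theorem}

Section~\ref{sec:subsidy} proves a deterministic statement about one episode, and
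Section~\ref{sec:proof} adds up the episodes.

\subsection{The Subsidized Agent Earns the Optimal Value}\label{sec:subsidy}

Fix an episode and drop the index $k$.

\begin{lemma}\label{lem:subsidy}
Suppose that $H\|\wh P_h(\cdot|s,a)-P_h(\cdot|s,a)\|_1\le b_h(s,a)$ for all $h,s,a$.
Then, for any subsidy $w_h\ge\min\{H,2b_h\}$,
\[
V^*(s_0)\le V^\pi(s_0)+\E^\pi\Big[\sum_{h=0}^{H-1}w_h(s_h,a_h)\Big],
\]
where $\E^\pi$ averages over a run of $\pi$ in $\mathcal M$.
\end{lemma}

\begin{proof}
The right-hand side is $W_0(s_0)$, where $W_h$ is the value function of $\pi$ under
the true transitions and the rewards $r+w$. We show by backward induction that
\[
V_h^*\le\wh V_h\le W_h .
\]
All three vanish at $h=H$. Assume the claim at $h+1$. Then $0\le\wh V_{h+1}\le H$, so
$\wh P_h\wh V_{h+1}$ is within $b_h$ of $P_h\wh V_{h+1}$, which lies between
$P_hV_{h+1}^*$ and $P_hW_{h+1}$. Hence
\[
Q_h^*\;\le\;r_h+\wh P_h\wh V_{h+1}+b_h\;\le\;r_h+2b_h+P_hW_{h+1}.
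\]
Truncate all three terms at $H$. Since $Q_h^*\le H$ and $r_h+P_hW_{h+1}\ge0$, this
gives
\[
Q_h^*\;\le\;\wh Q_h\;\le\;r_h+w_h+P_hW_{h+1}.
\]
Maximizing the first inequality over $a$ gives $V_h^*\le\wh V_h$. Evaluating the
second at $a=\pi_h(s)$ gives $\wh V_h\le W_h$.
\end{proof}

\noindent\textbf{Interpretation of Lemma~\ref{lem:subsidy}:} Both outer terms of the
induction are values under the true dynamics, so nothing is left to expand
afterwards. Monotonicity is applied only to $P_h$. The rows of $\wh P_h$, whose
entries are estimated separately, need not be nonnegative or sum to one.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Call episode $k$ \textit{faulty} if some entry $\wh P_h^k(s'|s,a)$ errs by more than
$L/N_h^k(s,a)$. A default entry never does, because $N_h^k(s,a)\le L$ for such an
entry. By Lemma~\ref{lem:est}, any other entry does so with probability at most
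$\delta$. The expected number of faulty episodes is therefore at most
$K\cdot HS^2A\cdot\delta=S^2A$.

Take the subsidy $w_h^k=4HSL/(N_h^k+1)$. It is at least $H$ where $N_h^k=0$, and at
least $2b_h^k$ elsewhere. Lemma~\ref{lem:subsidy} applies to every episode that is
not faulty, and a faulty episode has regret at most $H$. So, with $\mathcal F_k$ the
history up to and including the computation of $\pi^k$,
\begin{equation}\label{eq:episode}
V^*(s_0)-V^{\pi^k}(s_0)\le
\E\Big[\sum_{h=0}^{H-1}w_h^k(s_h^k,a_h^k)\,\Big|\,\mathcal F_k\Big]
+H\,\mathbf 1[k\text{ is faulty}].
\end{equation}
Each of the $HSA$ triples $(h,s,a)$ is visited at most $K$ times, and pays $4HSL/j$
on its $j$-th visit. In every run, the total subsidy is thus at most
$HSA\cdot4HSL\,(1+\log K)$. Summing \eqref{eq:episode} over $k$ and taking
expectations proves the theorem. \qed

\section{Examination of the Bonus and the Estimator}\label{sec:complements}

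The proof of Theorem~\ref{thm:main} is complete. This section justifies our reading
of the bonus, and shows that the estimation guarantee we used is elementary.

\medskip\noindent
\textbf{The bonus:} The theorem does not hold for the bonus displayed in the original
pseudocode.

\begin{proposition}\label{prop:bonus}
Run Algorithm~\ref{alg:qucb} with bonus $L/N_h^k$, with ties going to the first
action, and with the default row at $(s,a)$ equal to the point mass at $s$. There is
a fixed MDP on which the expected regret is at least $(K-\lceil L\rceil)/2$ for every
$K$.
\end{proposition}

\begin{proof}
We use the structure of $\mathtt{SubGaussEst}(X,n,\delta)$
\citep[Algorithm 2]{hamoudi2021}. It takes the median $\eta$ of
$m=\lceil30\log(2/\delta)\rceil$ classical samples. It then corrects $\eta$ by
estimated means of the positive and negative parts of $X-\eta$. For each part $Y$,
values above a threshold $T$ are discarded, so the correction is zero when $T=0$. Put
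$\tau(u)=\sup\{x:\Pr[Y\ge x]\ge u\}$ and $q=(\ell/(6\bar n))^2$, where $\bar n$ is
$n$ rounded up to a power of two. By Theorem~3.4 of that paper,
$\tau(q)\le T\le\tau(cq)$ with probability at least $1-\delta/8$, for a universal
constant $c\in(0,1)$.

Let $p=c/2500$ and $H=\lceil2/p\rceil+1$. The MDP has two states, $z=s_0$ and $g$,
and two actions. At step $0$, action~1 pays $1$ and stays at $z$. Action~2 pays $0$,
and moves to $g$ with probability $p$ and to $z$ otherwise. At later steps both
states are absorbing, $g$ pays $1$ and $z$ pays $0$. An episode that opens with
action~1 has regret $p(H-1)-1\ge1$.

Set $n=\lceil L\rceil$. As $L=2\ell+\log4$, we have $\ell<n\le4\ell$, so
$q\ge48^{-2}$ and $p<cq$. Consider a call with this $n$ on either indicator of
action~2 at $(h,s)=(0,z)$. The median is the more likely value of the indicator,
except with probability $2^mp^{m/2}\le\delta/2$. In that case each part $Y$ is
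nonzero with probability less than $cq$, so $\tau(q)=\tau(cq)=0$. Hence the call
returns the more likely value with probability at least $1-\delta$. For action~1 at
$(0,z)$, the default row is exact, and each call is exact with probability at least
$1-\delta$ by Lemma~\ref{lem:est}.

There are at most $4K$ such calls, so all of them behave as described with
probability at least $1-4/H\ge1/2$. On this event, whenever $N_0^k(z,2)=n$,
\[
\wh Q_0^k(z,2)=\min\{H,\;\wh V_1^k(z)+L/n\}
\le\min\{H,\;\wh V_1^k(z)+1\}\le\wh Q_0^k(z,1).
\]
Thus action~2 opens at most $n$ episodes, and every other episode has regret at least
$1$.
\end{proof}

\noindent
\textbf{The estimator:} Section~\ref{sec:proof} used Lemma~\ref{lem:est} only through
the bound $\Pr[|\hat p-p|>\ell/n]\le\delta$. Theorem~\ref{thm:main} therefore holds
for any subroutine with this property. Amplitude estimation \citep{brassard2002},
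followed by the median trick \citep{jerrum1986}, is one such subroutine. We include
the standard argument, so that this version of the theorem rests on no cited result.

\begin{proposition}\label{prop:estimator}
Let $\delta\le1/2$ and $n>\ell=\log(1/\delta)$. The mean $p$ of a quantum indicator
can be estimated to within $\ell/n$, with probability at least $1-\delta$, from
$O(n)$ controlled uses of $U$ and $U^\dagger$.
\end{proposition}

\begin{proof}
Write $p=\sin^2\theta$ with $\theta\in[0,\pi/2]$, and let $Z=\mathrm{diag}(1,-1)$.
The product of reflections $G=(UZU^\dagger)Z$ is the rotation by $2\theta$, so it
multiplies $|0\rangle-i|1\rangle$ by $e^{2i\theta}$. With $M-1$ controlled uses of
$G$ on this eigenvector, prepare $M^{-1/2}\sum_{j=0}^{M-1}e^{2ij\theta}|j\rangle$.
A measurement in the Fourier basis returns
$\phi\in\{0,\pi/M,\dots,(M-1)\pi/M\}$ with probability
\[
\frac1{M^2}\Big|\sum_{j=0}^{M-1}e^{2ij(\theta-\phi)}\Big|^2
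\le\frac1{M^2\sin^2(\theta-\phi)}\le\frac1{4t^2},
\]
where $t\pi/M$ is the distance from $\theta-\phi$ to $\pi\mathbb Z$. At most two
outcomes have $t$ in any interval $[j,j+1)$, so
$\Pr[t\ge5]\le\sum_{j\ge5}1/(2j^2)\le1/8$. If $t<5$, then $|\sin^2\phi-p|\le5\pi/M$,
because $\sin^2$ is $\pi$-periodic and $1$-Lipschitz.

Take $M=\lceil5\pi n/\ell\rceil$, and output the median of $\sin^2\phi$ over $m$
independent repetitions, where $m$ is the least odd integer with $m\ge3\ell$. The
failure probability is at most $2^m8^{-m/2}\le e^{-\ell}\le\delta$, and the cost is
$O(mM)=O(n)$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

The regret bound of \citet{ganguly2023} follows from the comparison
$V_h^*\le\wh V_h\le W_h$ and a count of the subsidy paid. Quantum computation enters
at one point only: it allows the subsidy for the $j$-th visit to be of order $1/j$
rather than $1/\sqrt j$. It would be interesting to know whether a comparison this
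short can also handle variance-dependent bonuses, and so improve the dependence on
the horizon.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2019)]{agarwal2019}
A.~Agarwal, N.~Jiang, S.~M. Kakade, and W.~Sun.
\emph{Reinforcement Learning: Theory and Algorithms}. Monograph draft, 2019.

\bibitem[Ambainis et~al.(2025)]{ambainis2025}
A.~Ambainis, J.~F. Doriguello, and D.~Lim.
A bit of freedom goes a long way: Classical and quantum algorithms for reinforcement
learning under a generative model. arXiv:2507.22854, 2025.

\bibitem[Azar et~al.(2017)]{azar2017}
M.~G. Azar, I.~Osband, and R.~Munos.
Minimax regret bounds for reinforcement learning. In \emph{ICML}, 2017.

\bibitem[Brassard et~al.(2002)]{brassard2002}
G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp.
Quantum amplitude amplification and estimation.
\emph{Contemporary Mathematics}, 305:53--74, 2002.

\bibitem[Chen et~al.(2026)]{chen2026}
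Y.~Chen, Y.~Chi, J.~Fan, G.~Li, Y.~Wei, and Y.~Yan.
Statistical foundations of reinforcement learning: A non-asymptotic perspective.
arXiv:2610.41903, 2026.

\bibitem[Dann et~al.(2019)]{dann2019}
C.~Dann, L.~Li, W.~Wei, and E.~Brunskill.
Policy certificates: Towards accountable reinforcement learning.
In \emph{ICML}, 2019.

\bibitem[Foster and Rakhlin(2023)]{foster2023}
D.~J. Foster and A.~Rakhlin.
Foundations of reinforcement learning and interactive decision making.
arXiv:2312.16730, 2023.

\bibitem[Ganguly et~al.(2023)]{ganguly2023}
B.~Ganguly, Y.~Wu, D.~Wang, and V.~Aggarwal.
Quantum computing provides exponential regret improvement in episodic reinforcement
learning. arXiv:2302.08617, 2023.

\bibitem[Hamoudi(2021)]{hamoudi2021}
Y.~Hamoudi. Quantum sub-Gaussian mean estimator. In \emph{ESA}, 2021.
Numbering as in arXiv:2108.12172.

\bibitem[Jerrum et~al.(1986)]{jerrum1986}
M.~R. Jerrum, L.~G. Valiant, and V.~V. Vazirani.
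Random generation of combinatorial structures from a uniform distribution.
\emph{Theoretical Computer Science}, 43:169--188, 1986.

\bibitem[Jin et~al.(2020)]{jin2020}
C.~Jin, Z.~Yang, Z.~Wang, and M.~I. Jordan.
Provably efficient reinforcement learning with linear function approximation.
In \emph{COLT}, 2020.

\bibitem[Neu and Pike-Burke(2020)]{neu2020}
G.~Neu and C.~Pike-Burke.
A unifying view of optimism in episodic reinforcement learning.
In \emph{NeurIPS}, 2020. arXiv:2007.01891.

\bibitem[Osband et~al.(2019)]{osband2019}
I.~Osband, B.~Van~Roy, D.~Russo, and Z.~Wen.
Deep exploration via randomized value functions.
\emph{Journal of Machine Learning Research}, 20, 2019. arXiv:1703.07608.

\bibitem[Wan et~al.(2023)]{wan2023}
Z.~Wan, Z.~Zhang, T.~Li, J.~Zhang, and X.~Sun.
Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets.
In \emph{AAAI}, 2023. arXiv:2205.14988.

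\bibitem[Zhong et~al.(2023)]{zhong2023}
H.~Zhong, J.~Hu, Y.~Xue, T.~Li, and L.~Wang.
Provably efficient exploration in quantum reinforcement learning with logarithmic
worst-case regret. arXiv:2302.10796, 2023.

\end{thebibliography}
\end{document}
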